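# Generic and average-case convergence rates of a Dykstra-type projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dykstra-type projection algorithm of Wang and Pong computes the projection $x^*$ of a point $\bar v$ onto an intersection of linear preimages of closed convex sets $C_i$. Its known sublinear primal rates are no better than the square root of the rate of the dual gap. In this paper, we ask how fast the primal iterates $x^t$ converge for a *typical* $\bar v$. Suppose that the sets are definable (for instance, semialgebraic) and satisfy a relative interior condition. We show that $\|x^t-x^*\|$ is $O(1/t)$ on average over $\bar v$, although its worst-case order is $1/\sqrt t$. For generic $\bar v$, the error is bounded by a multiple of the last dual step. It is then $o(1/t)$, and it is $O(t^{-1/(1-\alpha)})$ when the sets are $C^{1,\alpha}$-cone reducible with $\alpha\in(0,1)$. For semialgebraic sets, we obtain a corresponding improvement without any constraint qualification. Examples show that all exponents are tight, that strict complementarity does not imply the generic rate, and that without definability this rate can fail at every infeasible $\bar v$.

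**Key words.** Dykstra's projection algorithm, genericity, average-case analysis, error bound, o-minimal structure, $C^{1,\alpha}$-cone reducibility

**MSC codes.** 90C25, 90C31, 90C46, 03C64

## 1. Introduction

Let $C_i\subseteq\mathbb R^{m_i}$ be closed convex sets and $A_i\in\mathbb R^{m_i\times n}$ be nonzero matrices, $i=1,\ldots,\ell$. Constraints of the form $A_ix\in C_i$ make up the multi-set split feasibility problem [5]. We consider the associated best approximation problem
$$
\min_{x\in\mathbb R^n}\ \tfrac12\|x-\bar v\|^2\quad\text{s.t.}\quad x\in C:=\bigcap_{i=1}^\ell A_i^{-1}C_i. \tag{1.1}
$$
Throughout, $C$ is nonempty and $x^*$ denotes the solution of (1.1).

When all $A_i=I$, a standard method for (1.1) is Dykstra's algorithm [4], which performs block coordinate descent on a dual problem [11, 12]. Wang and Pong [19] extended it to general $A_i$. Their algorithm generates primal iterates $x^t$ and dual iterates $y^t$. The gap $\Gamma_t$ between the dual objective at $y^t$ and its infimum satisfies
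$$
\|x^t-x^*\|\le\sqrt{2\Gamma_t}. \tag{1.2}
$$
For Dykstra's algorithm with bounded dual iterates, it is known that $\Gamma_t=O(1/t)$, and hence $\|x^t-x^*\|=O(1/\sqrt t)$; see [6, 14, 15].

The analysis in [19] assumes the relative interior condition
$$
\bigcap_{i=1}^\ell A_i^{-1}\operatorname{ri}C_i\neq\emptyset \tag{1.3}
$$
and the strict complementarity condition
$$
\bar v-x^*\in\operatorname{ri}\mathcal N_C(x^*). \tag{1.4}
$$
For $C^{1,\alpha}$-cone reducible sets, a class introduced there, it gives linear convergence if $\alpha=1$ and $\|x^t-x^*\|=O(t^{-\alpha^2/(2-2\alpha)})$ if $\alpha<1$. Combining the Kurdyka–Łojasiewicz (KL) inequality of [19] with the usual recursion [1, 10] and (1.2) improves the latter to $O(t^{-(1+\alpha)/(2-2\alpha)})$.

Condition (1.4) is described in [19] as a genericity assumption, and it does hold for almost every $\bar v$ [9]. This raises a question that does not appear to have been studied. *If the sets are fixed and we may discard a negligible set of points $\bar v$, what is the true rate of $\{x^t\}$? Is (1.4) all that genericity has to offer?*

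In this paper, we show that the answer depends on whether the sets are definable in an o-minimal structure. Semialgebraic sets, $p$-norm balls, $p$-cones and the exponential cone are all definable. Our results are the following.

- **Average-case rate.** For definable sets satisfying (1.3), the mean of $\|x^t-x^*\|$ over $\bar v$ in a cube is $O(1/t)$ (Theorem 5.1). A disc and a half-plane attain this order, and their worst-case error has order $1/\sqrt t$.
- **Generic rate.** Under the same assumptions, for $\bar v$ in an open set of full measure there is $\kappa$ with
$$\|x^t-x^*\|\le\kappa\|y^t-y^{t-1}\|\quad\text{for all }t\ge1.$$
This gives the rate $o(1/t)$, and the tight rate $O(t^{-1/(1-\alpha)})$ for $C^{1,\alpha}$-cone reducible sets (Theorem 5.2). For $p$-norm balls with $p=3/2$, the exponent is $2$, compared with $1/4$ in [19] and $3/2$ from (1.2).
- **No constraint qualification.** For semialgebraic sets and generic $\bar v$, if $\Gamma_t=O(t^{-\beta})$ with $\beta\in(0,1)$, then $\|x^t-x^*\|=O(t^{-\beta})$ (Theorem 5.3). In this sense, the square root in (1.2) disappears.
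- **Necessity of definability.** For each $\alpha\in(0,1)$, there is a $C^{1,\alpha}$-cone reducible instance in which *every* $\bar v\notin C$ satisfies the assumptions of [19] and attains the slower exponent $(1+\alpha)/(2-2\alpha)$ (Example 5.5). No notion of genericity helps for such sets.

To our knowledge, the generic and average-case rates are new even for the classical Dykstra's algorithm. They rest on an error bound in the mean (Theorem 4.1), which applies to any dual method. Its proof starts from the fact that the primal error is the gradient of the dual gap with respect to $\bar v$.

The closest earlier ideas come from tame geometry. Bounding the variation of a definable function by its oscillation is classical; see [21]. Our pointwise bound in Theorem 4.2(i) is in the spirit of Verdier's stratification condition [13, 18], a version of which was shown to be generic and applied to saddle point avoidance in [7]. Generic optimality conditions for semialgebraic programs are studied in [3, 8]. In [8], the constraints of composite problems are perturbed along with the objective. Here the constraints stay fixed, and convergence can be sublinear for all $\bar v\notin C$ (Example 5.3).

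Section 2 fixes the notation, and section 3 recalls the algorithm and gives auxiliary estimates for its dual iterates. The error bounds are proved in section 4. Section 5 contains the convergence rates and the examples.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $B(x,r)$ for a closed ball. For a closed convex set $S$, the symbols $\operatorname{ri}S$, $\delta_S$, $\sigma_S$, $\mathcal N_S$ and $\operatorname{Proj}_S$ denote its relative interior, indicator function, support function, normal cone and projection. We set $\operatorname{dist}(x,\emptyset)=\infty$. Cubes have edges parallel to the axes. We write $u_t=\Theta(u'_t)$ if $u_t/u'_t$ eventually lies between two positive constants.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, $k\ge1$, with three properties. It contains the semialgebraic sets. It is closed under finite unions, complements, products and coordinate projections. Its members in $\mathbb R$ are finite unions of points and intervals.

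We fix one such structure, call its members *definable*, and call a map definable if its graph is. The semialgebraic sets form an o-minimal structure, and there is one that also contains the graph of the exponential function [20]. We use the following standard facts; see [16, 17].

- **(D1)** A set described by a first-order formula in terms of definable sets is definable. Definable sets are Borel. The closure of a definable Lebesgue null set is definable and null.
- **(D2)** (Definable choice.) A definable set-valued map has a definable selection on its domain.
- **(D3)** (Uniform monotonicity.) If $\phi:\mathbb R\times\mathbb R^k\to\mathbb R$ is definable, then there is $N$ such that, for each $\pi\in\mathbb R^k$, removing at most $N$ suitable points from $\mathbb R$ leaves intervals on each of which $\phi(\cdot,\pi)$ is $C^1$ and monotone. In particular, univariate definable functions have one-sided limits in $[-\infty,\infty]$.
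- **(D4)** A semialgebraic $\phi:(0,\infty)\to[0,\infty)$ either vanishes for large $\tau$, or satisfies $\phi(\tau)/\tau^q\to c\in(0,\infty)$ as $\tau\to\infty$ for some rational $q$.

We call $\Omega\subseteq\mathbb R^n$ *generic* if it is open and definable and its complement is null. By (D1), a definable set of full measure contains a generic set.

**Definition 2.1** ([19, Definition 4.1]). Let $\alpha\in(0,1]$. A closed set $S$ is *$C^{1,\alpha}$-cone reducible* if, near each $\hat x\in S$, it coincides with $\Xi^{-1}(K)$ for some pointed closed convex cone $K$ in a Euclidean space and some map $\Xi$ with $\alpha$-Hölder continuous derivative such that $\Xi(\hat x)=0$ and $D\Xi(\hat x)$ is surjective.

The assumptions of [19] read as follows.

**Assumption 2.1.** Each $C_i$ is $C^{1,\alpha}$-cone reducible, and (1.3) and (1.4) hold.

We end this section with a standard lemma on sequences.

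**Lemma 2.2.** *Let $\beta,c>0$, and let $u_t\ge0$ satisfy $u_{t-1}-u_t\ge cu_t^{1+1/\beta}$ for $t>t_0$. Then $u_t\le K(t-t_0)^{-\beta}$ for $t>t_0$, where $K$ depends only on $\beta$, $c$ and an upper bound for $u_{t_0}$. Moreover, $\limsup_t t^\beta u_t\le(\beta/c)^\beta$.*

*Proof.* The function $\psi(z):=(1-(1+z)^{-1/\beta})/z$ is positive and decreasing on $(0,\infty)$, with $\psi(0+)=1/\beta$. As long as $u_t>0$, the hypothesis gives $u_t^{-1/\beta}-u_{t-1}^{-1/\beta}\ge c\,\psi(cu_t^{1/\beta})$. Summing and using $u_t\le u_{t_0}$ proves the first claim. Summing and using $u_t\to0$ proves the second. ∎

## 3. The Dykstra-type projection algorithm and its dual iterates

Let $m:=\sum_i m_i$, let $A\in\mathbb R^{m\times n}$ be given by $A^T=[A_1^T\ \cdots\ A_\ell^T]$, and let $D:=C_1\times\cdots\times C_\ell$. Since the point to be projected will vary, we display it in the notation. The dual objective for the point $v$ is
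$$
d_v(y):=\tfrac12\|A^Ty-v\|^2-\tfrac12\|v\|^2+\sigma_D(y),
$$
and $\inf d_v=-\frac12\operatorname{dist}(v,C)^2$ by [19, Proposition 3.1]. We define the *primal error*, the *dual gap* and the *dual residual* by
$$
\begin{aligned}
e(v,y)&:=v-A^Ty-\operatorname{Proj}_C(v),\\
\Gamma(v,y)&:=d_v(y)+\tfrac12\operatorname{dist}(v,C)^2,\\
\rho(v,y)&:=\operatorname{dist}(0,\partial d_v(y)).
\end{aligned}
$$
Expanding the squares gives
$$
\Gamma(v,y)=\tfrac12\|e(v,y)\|^2+\sigma_D(y)-\langle y,A\operatorname{Proj}_C(v)\rangle\ge\tfrac12\|e(v,y)\|^2, \tag{3.1}
$$
which is the source of (1.2). The gradient of $\frac12\operatorname{dist}(\cdot,C)^2$ at $v$ is $v-\operatorname{Proj}_C(v)$, so we also have
$$
\nabla_v\Gamma(v,y)=e(v,y)\quad\text{whenever }\sigma_D(y)<\infty. \tag{3.2}
$$

> **Algorithm 3.1** (Dykstra-type projection algorithm [19]).
>
> **Step 1.** Set $y^0=(y_1^0,\ldots,y_\ell^0)=0$, $x^0=\bar v$, $\gamma_i=\|A_i\|^2$ and $t=1$.
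>
> **Step 2.** Set $x_0^t=x^{t-1}$. For $i=1,\ldots,\ell$, let
> $$\begin{aligned}\xi_i^t&=\operatorname{Proj}_{C_i}(\gamma_iy_i^{t-1}+A_ix_{i-1}^t),\\ y_i^t&=y_i^{t-1}+\gamma_i^{-1}(A_ix_{i-1}^t-\xi_i^t),\\ x_i^t&=x_{i-1}^t-A_i^T(y_i^t-y_i^{t-1}).\end{aligned}$$
>
> **Step 3.** Set $x^t=x_\ell^t$, increase $t$ by one and return to Step 2.

By induction, $x^t=\bar v-A^Ty^t$, so $x^t-x^*=e(\bar v,y^t)$. We write
$$
\Gamma_t:=\Gamma(\bar v,y^t),\qquad \Delta_t:=\|y^t-y^{t-1}\|,\qquad w^t:=\xi^t-Ax^t.
$$
With $a:=\frac12\min_i\gamma_i$ and $b:=(1+\sqrt\ell)\|A\|^2$, we have for $t\ge1$ that
$$
\Gamma_{t-1}-\Gamma_t\ge a\Delta_t^2,\qquad w^t\in\partial d_{\bar v}(y^t),\qquad\|w^t\|\le b\Delta_t. \tag{3.3}
$$
The first relation is [19, Proposition 3.2(i)] summed over $i$. The second holds because $y_i^t\in\mathcal N_{C_i}(\xi_i^t)$. The third follows from $w_i^t=A_i(x_{i-1}^t-x^t)-\gamma_i(y_i^t-y_i^{t-1})$ and $\|x_{i-1}^t-x^t\|\le\|A\|\Delta_t$.

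The next auxiliary lemma lets us pass from the smallest step to the last one. It is proved in Appendix A.

**Lemma 3.1.** *There is $K_0$, depending only on $A_1,\ldots,A_\ell$, such that $\Delta_t\le K_0\Delta_s$ whenever $1\le s\le t$. Consequently,*
$$
\Delta_t^2\le\frac{2K_0^2}{at}\,\Gamma_{\lfloor t/2\rfloor}\quad\text{for all }t\ge1. \tag{3.4}
$$

As in [19], we factor out the directions along which $d_v$ is constant. Let $E:=\operatorname{span}(D-\operatorname{Range}A)$ and $\hat y^t:=\operatorname{Proj}_E(y^t)$. Since $E$ contains $D$ and $\operatorname{Range}A$, adding an element of $E^\perp$ to $y$ changes neither $A^Ty$ nor $\sigma_D(y)$. Hence $e$, $\Gamma$ and $\rho$ take the same values at $(\bar v,\hat y^t)$ as at $(\bar v,y^t)$.

**Proposition 3.2** (Dual estimates). *Consider (1.1) and suppose that (1.3) holds. Then the following statements hold.*

(i) *For each bounded $V\subseteq\mathbb R^n$, there are $R$ and $K$ such that, for all $\bar v\in V$ and $t\ge1$,*
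$$\|\hat y^t\|\le R,\qquad\Gamma_t\le2Rb\Delta_t,\qquad\Gamma_t\le K/t,\qquad\Delta_t\le K/t.$$

(ii) *For each $\bar v$, we have $\Delta_t=o(1/t)$.*

(iii) *If Assumption 2.1 holds with $\alpha<1$, then $\Gamma_t=O(t^{-\frac{1+\alpha}{1-\alpha}})$ and $\Delta_t=O(t^{-\frac1{1-\alpha}})$.*

*Proof.* By (1.3), we have $0\in\operatorname{ri}(D-\operatorname{Range}A)$. So there are $\delta>0$ and finitely many $c^k\in D$ and $u^k\in\mathbb R^n$ such that the convex hull of the points $c^k-Au^k$ contains $E\cap B(0,\delta)$. Let $U:=\max_k\|u^k\|$. For $y\in E$ with $d_{\bar v}(y)\le0$, we have
$$
\delta\|y\|\overset{\rm(a)}\le\sigma_D(y)+U\|A^Ty\|\overset{\rm(b)}\le(U+\|\bar v\|)\|A^Ty\|-\tfrac12\|A^Ty\|^2\le\tfrac12(U+\|\bar v\|)^2,
$$
where (a) follows from $\delta\|y\|\le\max_k\langle y,c^k-Au^k\rangle$, and (b) follows from $d_{\bar v}(y)\le0$.

Thus $\{y\in E:d_{\bar v}(y)\le0\}$ is a compact subset of some ball $B(0,R)$, with $R$ independent of $\bar v\in V$. Since $d_{\bar v}(y^0)=0$, this set contains every $\hat y^t$ and a minimizer of $d_{\bar v}$. Convexity and (3.3) then give
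$$
\Gamma_t\le b\Delta_t\operatorname{dist}(\hat y^t,\operatorname{Argmin}d_{\bar v})\le2Rb\Delta_t. \tag{3.5}
$$
Hence $\Gamma_{t-1}-\Gamma_t\ge a(2Rb)^{-2}\Gamma_t^2$. As $\Gamma_0=\frac12\operatorname{dist}(\bar v,C)^2$ is bounded on $V$, item (i) follows from Lemma 2.2 and (3.4).

For (ii), compactness and $\Gamma_t\to0$ show that the distance in (3.5) tends to zero. So, for every $c>0$, we eventually have $\Gamma_{t-1}-\Gamma_t\ge c\Gamma_t^2$. Lemma 2.2 gives $\Gamma_t=o(1/t)$, and (3.4) gives (ii).

For (iii), [19, Theorem 4.7] states that under Assumption 2.1 there are $c,\epsilon>0$ such that $\Gamma(\bar v,y)^{1/(1+\alpha)}\le c\rho(\bar v,y)$ whenever $\Gamma(\bar v,y)\le\epsilon$ and $\operatorname{dist}(y,\operatorname{Argmin}d_{\bar v})\le\epsilon$. This applies to $\hat y^t$ for large $t$, and yields $\Gamma_{t-1}-\Gamma_t\ge a(bc)^{-2}\Gamma_t^{2/(1+\alpha)}$. Now use Lemma 2.2 with $\beta=\frac{1+\alpha}{1-\alpha}$, and then (3.4). ∎

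## 4. Primal error bounds for definable sets

The results of this section involve neither the algorithm nor a constraint qualification.

### 4.1. An error bound in the mean

For $\pi=(\epsilon,r,R)\in\mathbb R_+^3$, consider the set of approximate dual solutions
$$
Y_\pi(v):=\{y:\ \Gamma(v,y)\le\epsilon,\ \rho(v,y)\le r,\ \|y\|\le R\}.
$$
It is compact, because $d_v$ is closed and $\partial d_v$ has a closed graph. The largest primal error on this set is
$$
M_\pi(v):=\max\{\|e(v,y)\|:\ y\in Y_\pi(v)\},
$$
with $M_\pi(v):=0$ if $Y_\pi(v)=\emptyset$. By (3.1), $M_\pi\le\sqrt{2\epsilon}$. We show that the mean of $M_\pi$ obeys a linear bound.

The maximum over $Y_\pi(v)$ is essential. The map $\bar v\mapsto y^t$ is definable for each $t$, but its complexity can grow with $t$. The maximizers, in contrast, belong to a single definable family.

**Theorem 4.1** (Error bound in the mean). *Consider (1.1) and suppose that each $C_i$ is definable. Then there is $K$, depending only on $A$ and $D$, such that for every cube $Q\subseteq\mathbb R^n$ of side $L$ and every $\pi=(\epsilon,r,R)\in\mathbb R^3_+$,*
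$$
\frac1{L^n}\int_QM_\pi(v)\,dv\le\frac KL\,(\epsilon+rR).
$$

*Proof.* By (D1), the set $S:=\{(v,\pi):Y_\pi(v)\ne\emptyset\}$ is definable. By (D2), there is a definable map $(v,\pi)\mapsto y_\pi(v)\in Y_\pi(v)$ on $S$ that attains the maximum defining $M_\pi(v)$. On $S$, let
$$
\phi_\pi(v):=\Gamma(v,y_\pi(v)),\qquad h_\pi(v):=e(v,y_\pi(v)).
$$
Extend $y_\pi$, $\phi_\pi$ and $h_\pi$ by zero outside $S$. Then $M_\pi=\|h_\pi\|$ everywhere.

Fix $j\in\{1,\ldots,n\}$, and regard $\pi$ and the coordinates of $v$ other than $v_j$ as parameters. Apply (D3) to $\phi_\pi$, to the $m$ coordinates of $y_\pi$, and to the characteristic function of $S$. This gives an integer $N$, independent of $j$ and of the parameters, with the following property. Up to finitely many points, each line parallel to the $j$th axis is a union of at most $N$ open intervals on which all these functions are $C^1$ and monotone. In particular, each interval lies either inside or outside $S$.

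Let $J$ be such an interval inside $S$. Parametrize the line as $v(s)$ with $s=v_j$, and write $y(s)$, $\phi(s)$ and $h(s)$ for the corresponding values. Fix $s_0\in J$, and choose $w\in\partial d_{v(s_0)}(y(s_0))$ with $\|w\|\le r$. For $s\in J$,
$$
\begin{aligned}
\phi(s)&\overset{\rm(a)}=\Gamma(v(s_0),y(s))+\int_{s_0}^se_j(v(\tau),y(s))\,d\tau\\
&\overset{\rm(b)}\ge\phi(s_0)+\langle w,y(s)-y(s_0)\rangle+(s-s_0)h_j(s_0)+o(|s-s_0|),
\end{aligned}
$$
where (a) follows from (3.2), and (b) follows from the subgradient inequality and the continuity of $e$ and $y$. Dividing by $s-s_0$ and letting $s\to s_0$ from both sides, we get $\phi'(s_0)=h_j(s_0)+\langle w,y'(s_0)\rangle$. Therefore
$$
|h_j|\le|\phi'|+r\|y'\|\quad\text{on }J.
$$
On $J$, the function $\phi$ is monotone with values in $[0,\epsilon]$, and each coordinate of $y$ is monotone with values in $[-R,R]$. Hence $\int_J|h_j|\,ds\le\epsilon+2mrR$.

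Since $h$ vanishes outside $S$, the integral of $|h_j|$ over the whole line is at most $N(\epsilon+2mrR)$. Integrating over the other $n-1$ coordinates and summing over $j$ gives
$$
\int_QM_\pi(v)\,dv\le nNL^{n-1}(\epsilon+2mrR).
$$
This proves the theorem with $K=2mnN$. ∎

### 4.2. Error bounds at generic points

**Theorem 4.2** (Generic error bounds). *Consider (1.1). Then the following statements hold.*

(i) *If each $C_i$ is definable, then there is a generic set $\Omega$ such that, for every $v\in\Omega$ and $R>0$, there is $\kappa$ with*
$$\|e(v,y)\|\le\kappa\,[\Gamma(v,y)+\rho(v,y)]\quad\text{for all }y\in B(0,R)\cap\operatorname{dom}\partial\sigma_D.$$

(ii) *If each $C_i$ is semialgebraic, then there is a generic set $\Omega$ such that, for every $v\in\Omega$, there is $\kappa$ with*
$$\|e(v,y)\|\le\kappa\,[\Gamma(v,y)+\|y\|\,\rho(v,y)]\quad\text{for all }y\in\operatorname{dom}\partial\sigma_D.$$

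*Proof.* Call a sequence $\pi_k=(\epsilon_k,r_k,R_k)$, $k\ge1$, *monomial* if $\epsilon_k>0$ and each of its three components has the form $ck^q$ for some nonnegative integer $c$ and rational $q$. For any such sequence, Theorem 4.1 and Fatou's lemma give
$$
\liminf_{k\to\infty}\frac{M_{\pi_k}(v)}{\epsilon_k+r_kR_k}<\infty \tag{4.1}
$$
for almost every $v$. There are countably many monomial sequences. Hence there is a null set $Z$ outside which (4.1) holds for all of them.

In both (i) and (ii), the set of points $v$ having the asserted property is definable by (D1). It thus suffices to prove the property for $v\notin Z$.

For (i), we may assume that $R$ is a positive integer. The definable function $s\mapsto M_{(s,s,R)}(v)/s$ has a limit as $s\downarrow0$ by (D3). The limit is finite, by (4.1) with $\pi_k=(1/k,1/k,R)$. This function is also at most $\sqrt{2/s}$, so it is bounded on $(0,\infty)$ by some $\kappa$. Given $y$, take $s:=\Gamma(v,y)+\rho(v,y)$. If $s>0$, then $\|e(v,y)\|\le M_{(s,s,R)}(v)\le\kappa s$. If $s=0$, then $e(v,y)=0$ by (3.1).

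For (ii), suppose that no $\kappa$ works. By (D2) in the semialgebraic structure, there is a semialgebraic curve $y(\tau)\in\operatorname{dom}\partial\sigma_D$ such that
$$
\|e(v,y(\tau))\|>\tau\,[\Gamma(v,y(\tau))+\|y(\tau)\|\,\rho(v,y(\tau))]\quad\text{for all }\tau>0.
$$
In particular, $\Gamma(v,y(\tau))>0$ by (3.1). Apply (D4) to $\Gamma(v,y(\cdot))$, $\rho(v,y(\cdot))$ and $\|y(\cdot)\|$. This gives a monomial sequence and $c\in(0,1]$ such that, for all large $k$,
$$
c\epsilon_k\le\Gamma(v,y(k))\le\epsilon_k,\qquad cr_k\le\rho(v,y(k))\le r_k,\qquad cR_k\le\|y(k)\|\le R_k.
$$
Then $y(k)\in Y_{\pi_k}(v)$, and so $M_{\pi_k}(v)\ge c^2k(\epsilon_k+r_kR_k)$. This contradicts (4.1). ∎

## 5. Convergence rate analysis

### 5.1. Average-case and generic rates

Throughout this section, $\{x^t\}$ and $\{y^t\}$ are generated by Algorithm 3.1. Note that $x^t$ and $x^*$ are continuous functions of $\bar v$.

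**Theorem 5.1** (Average-case rate). *Consider (1.1). Suppose that each $C_i$ is definable and that (1.3) holds. Then, for every cube $Q$ and every $q\ge1$, there is $K$ such that*
$$
\int_Q\|x^t-x^*\|^q\,d\bar v\le Kt^{-\frac{q+1}2}\quad\text{for all }t\ge1.
$$
*In particular, the expected error is $O(1/t)$ when $\bar v$ is uniformly distributed on $Q$.*

*Proof.* Take $R$ and $K$ from Proposition 3.2(i) with $V=Q$, and let $\pi_t:=(K/t,bK/t,R)$. For each $\bar v\in Q$, we have $\hat y^t\in Y_{\pi_t}(\bar v)$, and hence $\|x^t-x^*\|\le M_{\pi_t}(\bar v)$. Theorem 4.1 now gives the case $q=1$. The other cases follow because $\|x^t-x^*\|^{q-1}\le(2K/t)^{(q-1)/2}$ by (1.2). ∎

**Theorem 5.2** (Generic rate). *Consider (1.1). Suppose that each $C_i$ is definable and that (1.3) holds. Then there is a generic set $\Omega$ such that the following statements hold for every $\bar v\in\Omega$.*

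(i) *There is $\kappa$ such that $\|x^t-x^*\|\le\kappa\|y^t-y^{t-1}\|$ for all $t\ge1$.*

(ii) *$\|x^t-x^*\|=o(1/t)$.*

(iii) *If each $C_i$ is $C^{1,\alpha}$-cone reducible with $\alpha\in(0,1)$, then $\|x^t-x^*\|=O(t^{-\frac1{1-\alpha}})$.*

*Proof.* By [9, Corollary 3.5], if $f$ is proper and convex, then for almost every $v$, any minimizer $x$ of $f-\langle v,\cdot\rangle$ satisfies $v\in\operatorname{ri}\partial f(x)$. Taking $f=\frac12\|\cdot\|^2+\delta_C$ shows that (1.4) holds for almost every $\bar v$. Being a definable condition, it holds on a generic set. Let $\Omega$ be the intersection of this set with the one in Theorem 4.2(i).

Fix $\bar v\in\Omega$. Take $R$ from Proposition 3.2(i), and let $\kappa'$ be the corresponding constant in Theorem 4.2(i). Then
$$
\|x^t-x^*\|=\|e(\bar v,\hat y^t)\|\le\kappa'(\Gamma_t+b\Delta_t)\le\kappa'(2R+1)b\Delta_t.
$$
This proves (i). Items (ii) and (iii) follow from (i) and the corresponding items of Proposition 3.2. ∎

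For $p\in(1,2)$, the $p$-norm balls and $p$-cones are $C^{1,p-1}$-cone reducible [19, Examples 4.1 and 4.2]. For these sets, Theorem 5.2(iii) gives the rate $O(t^{-1/(2-p)})$.

We next drop (1.3). The dual problem may then have no solution, and $\|y^t\|$ may tend to infinity.

**Theorem 5.3** (Generic rate without constraint qualification). *Consider (1.1) and suppose that each $C_i$ is semialgebraic. Then there is a generic set $\Omega$ such that, for every $\bar v\in\Omega$ and every $\beta>0$ with $\Gamma_t=O(t^{-\beta})$,*
$$
\|x^t-x^*\|=\begin{cases}O(t^{-\beta})&\text{if }\beta<1,\\ O(t^{-1}\log t)&\text{if }\beta=1,\\ O(t^{-(1+\beta)/2})&\text{if }\beta>1.\end{cases}
$$

*Proof.* Take $\Omega$ from Theorem 4.2(ii). By (3.3), we have $\|x^t-x^*\|\le\kappa(\Gamma_t+b\|y^t\|\Delta_t)$. By (3.4), $\Delta_t=O(t^{-(1+\beta)/2})$. Hence $\|y^t\|\le\sum_{s\le t}\Delta_s$ is $O(t^{(1-\beta)/2})$, $O(\log t)$ or $O(1)$ in the three respective cases. Substituting these bounds proves the claim. ∎

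**Remark 5.4.** When all $A_i=I$, the quantity $\Delta_t^2=\sum_i\|x_i^t-x_{i-1}^t\|^2$ is used in the stopping criteria of Birgin and Raydan [2]. Theorem 5.2(i) shows that, for generic $\bar v$, the step $\Delta_t$ measures the error of a whole cycle up to constant factors:
$$
\frac{\Delta_t}{2\sqrt\ell}\le\max_{0\le i\le\ell}\|x_i^t-x^*\|\le(\kappa+\sqrt\ell)\Delta_t.
$$
Our constants are not explicit. They depend on the sets and the dimensions, and $\kappa$ also depends on $\bar v$.

### 5.2. Tightness of the rates and necessity of the assumptions

**Example 5.1** (Tightness of Theorem 5.1). Let $A_1=A_2=I$, $C_1=\mathbb R\times(-\infty,1]$, $C_2=B(0,1)\subseteq\mathbb R^2$ and $\bar v=(v_1,v_2)\in Q:=[0,1]\times[3,4]$. Assumption 2.1 holds with $\alpha=1$, so the convergence is linear for each individual $\bar v\in Q$ by [19, Theorem 5.3(i)].

Since $y_1^t$ is vertical, we can write $\bar v-y_1^t=(v_1,z_t)$. Algorithm 3.1 gives $x^t=\operatorname{Proj}_{C_2}(v_1,z_t)$, $z_1=1$ and
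$$
z_{t+1}=\min\Big\{v_2,\ z_t+1-\frac{z_t}{\sqrt{v_1^2+z_t^2}}\Big\}.
$$
By induction, $1\le z_t\le1+tv_1^2/2$.

If $v_1\le t^{-1/2}$, then $v_1^2+z_t^2<4$, so the first coordinate of $x^t$ is at least $v_1/2$. The first coordinate of $x^*=\bar v/\|\bar v\|$ is at most $v_1/3$. Hence $\|x^t-x^*\|\ge v_1/6$ for such $\bar v$, and
$$
\max_{\bar v\in Q}\|x^t-x^*\|\ge\frac1{6\sqrt t},\qquad\int_Q\|x^t-x^*\|^q\,d\bar v\ge\frac{t^{-(q+1)/2}}{6^q(q+1)}.
$$
So the worst-case error has order $1/\sqrt t$, and Theorem 5.1 is tight for every $q$.

In the remaining examples, $\ell=1$ and $A_1x=(x,0)\in\mathbb R^{n+1}$. With $\lambda_0=0$, Algorithm 3.1 then becomes
$$
\begin{aligned}
\xi^t&=(x^t,z_t)=\operatorname{Proj}_{C_1}(\bar v,\lambda_{t-1}),\qquad\lambda_t=\lambda_{t-1}-z_t,\\
y^t&=(\bar v-x^t,\lambda_t)\in\mathcal N_{C_1}(\xi^t).
\end{aligned} \tag{5.1}
$$

**Example 5.2** (Tightness of Theorem 5.3 for $\beta<1$). Let $n=1$ and $C_1=\{(x,z):z\ge|x|^q\}$ with rational $q>1$, so that $C=\{0\}$. Let $\bar v>0$ and $\mu_t:=-\lambda_t$. Since $\lambda_{t-1}\le0$, the point projected in (5.1) lies outside $C_1$. Hence $x^t>0$, $\mu_t>0$ and
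$$
\bar v-x^t=q\mu_t(x^t)^{q-1},\qquad\mu_t-\mu_{t-1}=(x^t)^q.
$$
As $(x^t)^q\le\Delta_t\to0$, we get $\mu_t=\Theta((x^t)^{1-q})$ and $\mu_t-\mu_{t-1}=\Theta(\mu_t^{-q/(q-1)})$. By the mean value theorem, the increments of $\mu_t^{(2q-1)/(q-1)}$ are $\Theta(1)$. Thus $x^t=\Theta(t^{-1/(2q-1)})$.

By (3.1), $\Gamma_t=\frac12(x^t)^2+(q-1)\mu_t(x^t)^q=\Theta(x^t)$. So the error and the gap both have order $t^{-\beta}$ for all $\bar v>0$, where $\beta=1/(2q-1)$ can be any rational number in $(0,1)$.

Our last three examples come from one construction. Fix $\alpha\in(0,1)$, and let $p:=1+\alpha$ and $\eta:=\alpha/10$. Let $g:\mathbb R^2\to\mathbb R$ satisfy $g(\cdot,0)=0$, be $C^2$ on $\{(s,z):z\ne0\}$, and obey
$$
|\partial_s^i\partial_z^jg(s,z)|\le\eta|z|^{p-ip/2-j}\quad\text{for }z\ne0\text{ and }i+j\le2. \tag{5.2}
$$
Take $n=2$ and
$$
C_1:=\{(s,h,z):h\ge F(s,z)\},\qquad F(s,z):=\tfrac12s^2-z+|z|^p+g(s,z). \tag{5.3}
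$$
The feasible set $C=\{(s,h):h\ge s^2/2\}$ does not depend on $g$.

**Proposition 5.5.** *Consider (1.1) with $\ell=1$, $A_1x=(x,0)$ and $C_1$ as in (5.3). Let $\bar v\notin C$, write $x^*=(s^*,h^*)$, and let $z_t$ be as in (5.1). Then the following statements hold.*

(i) *$C_1$ is closed and convex, and Assumption 2.1 holds.*

(ii) *$z_t>0$ for all $t\ge1$, and $\|x^t-x^*\|=\Theta(z_t+|\partial_sg(s^*,z_t)|)$.*

(iii) *$z_t=\Theta(t^{-1/(1-\alpha)})$. Moreover, there is $c_0>0$ such that, for all small $\omega>0$, at least $c_0\omega^{\alpha-1}$ indices $t$ satisfy $\frac54\omega\le z_t\le\frac74\omega$.*

*Proof.* (i) By (5.2), $g$ is $C^1$ on $\mathbb R^2$ and $\nabla g(\cdot,0)=0$. Integrating the bounds on the second derivatives, and using $p/2>\alpha$, shows that $\nabla g$ is locally $\alpha$-Hölder in $z$ and that $\partial_sg$ is Lipschitz in $s$, uniformly in the other variable. For $\tau:=|s-s'|\le1$, we also have
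$$
|\partial_zg(s,z)-\partial_zg(s',z)|\le\eta\min\{2|z|^\alpha,\ |z|^{p/2-1}\tau\}\le2\eta\tau^\alpha,
$$
where the first term is used if $|z|\le\tau$ and the second otherwise. So $\nabla F$ is locally $\alpha$-Hölder.

For $z\ne0$, multiply $\nabla^2F(s,z)$ on both sides by $\operatorname{diag}(1,|z|^{1-p/2})$. The result is $\operatorname{diag}(1,p\alpha)$ plus a matrix with entries in $[-\eta,\eta]$. It is positive definite because $2\eta<\min\{1,p\alpha\}$. Since $F$ is $C^1$ and $F(s,0)=s^2/2$, the function $F$ is strictly convex along every line.

At boundary points of $C_1$, Definition 2.1 is satisfied with $\Xi(s,h,z)=F(s,z)-h$ and $K=-\mathbb R_+$. At interior points it is satisfied with the map onto the zero space. Condition (1.3) holds because $(0,1,0)$ is interior to $C_1$. Condition (1.4) holds because $\mathcal N_C(x^*)$ is a ray and $\bar v\ne x^*$.

(ii) Write $\bar v-x^*=\mu^*(s^*,-1)$ with $\mu^*>0$. The normal cone of $C_1$ at $\xi^*:=(x^*,0)$ is the ray spanned by $y^*:=\mu^*(s^*,-1,-1)$. Let $u_t:=\lambda_t+\mu^*$, so that $u_0>0$ and $u_{t-1}=u_t+z_t$.

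Suppose that $u_{t-1}>0$. Then $\xi^t\ne\xi^*$, since otherwise $y^t=y^*+(0,0,u_{t-1})$ would lie on that ray. By strict convexity, $\langle y^*,\xi^t-\xi^*\rangle<0$. Hence
$$
0<\langle y^t-y^*,\xi^t-\xi^*\rangle=u_tz_t-\|x^t-x^*\|^2.
$$
So $u_t$ and $z_t$ have a positive product and a positive sum, and both are positive. By induction this holds for all $t\ge1$. It follows that $\sum_tz_t\le u_0$, so $z_t\to0$, and the last display gives $x^t\to x^*$.

Write $x^t=(s_t,h_t)$. For large $t$, we have $y^t\ne0$, and hence
$$
h_t=F(s_t,z_t),\qquad y^t=\mu_t\big(\partial_sF(s_t,z_t),\,-1,\,\partial_zF(s_t,z_t)\big),\qquad\mu_t=\mu^*+h_t-h^*. \tag{5.4}
$$
By (5.2), $\partial_sg(s_t,z_t)=\partial_sg(s^*,z_t)+\vartheta_t(s_t-s^*)$ with $|\vartheta_t|\le\eta$. The first coordinate of $y^t-y^*$ equals $s^*-s_t$. This relation and $h_t=F(s_t,z_t)$ can be written as
$$
\begin{bmatrix}1+\mu_t(1+\vartheta_t)&s^*\\-\frac12(s_t+s^*)&1\end{bmatrix}\begin{bmatrix}s_t-s^*\\h_t-h^*\end{bmatrix}=-\begin{bmatrix}\mu_t\,\partial_sg(s^*,z_t)\\z_t+O(z_t^p)\end{bmatrix}.
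$$
These matrices are bounded, and their determinants are at least $1+o(1)$. Since $\mu_t\to\mu^*>0$, item (ii) follows.

(iii) By (ii) and (5.2), $\mu_t-\mu^*=O(z_t^{p/2})=o(z_t^\alpha)$. The last coordinate of $y^t$ in (5.4) gives
$$
u_t=\mu^*-\mu_t+\mu_t\big(pz_t^\alpha+\partial_zg(s_t,z_t)\big).
$$
So, with $c_\pm:=\mu^*(p\pm\alpha/8)$, we have
$$
c_-z_t^\alpha\le u_t\le c_+z_t^\alpha\quad\text{for all large }t. \tag{5.5}
$$
Thus $u_t\downarrow0$, $u_{t-1}-u_t=\Theta(u_t^{1/\alpha})$ and $u_{t-1}/u_t\to1$. By the mean value theorem, the increments of $u_t^{1-1/\alpha}$ are $\Theta(1)$. This gives $u_t=\Theta(t^{-\alpha/(1-\alpha)})$, and hence the stated order of $z_t$.

Finally, $c_+/c_-\le1+\alpha/4\le\exp(\alpha/4)<(7/5)^\alpha$. So the length of the interval
$$
J:=[c_+(5\omega/4)^\alpha,\ c_-(7\omega/4)^\alpha]
$$
is a fixed positive multiple of $\omega^\alpha$. For small $\omega$, (5.5) shows that $u_t\in J$ implies $\frac54\omega\le z_t\le\frac74\omega$. It also shows that $u_{t-1}-u_t\le\frac74\omega$ whenever $u_t\le\max J$. Therefore at least $c_0\omega^{\alpha-1}$ of the $u_t$ lie in $J$, for some $c_0>0$. ∎

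Below, $\theta:=\frac{1+\alpha}{2(1-\alpha)}$ denotes the exponent obtained from (1.2) and Proposition 3.2(iii).

**Example 5.3** (Tightness of Theorem 5.2). Let $g=0$. Then $C_1$ is definable in the structure of [20], and it is semialgebraic when $\alpha$ is rational. Proposition 5.5 gives
$$
\|x^t-x^*\|=\Theta(t^{-1/(1-\alpha)})\quad\text{for every }\bar v\notin C.
$$
So Theorem 5.2(iii) is tight. Letting $\alpha\downarrow0$ shows that the exponent $1$ in Theorem 5.2(ii) cannot be increased. For rational $\alpha$, Theorem 5.3 is also tight with $\beta=\frac{1+\alpha}{1-\alpha}$, in view of Proposition 3.2(iii).

**Example 5.4** (Strict complementarity does not give the generic rate). Let $\psi(u):=u/(1+u^2)$, and let $g(s,z):=c|z|^p\psi(s/|z|^{p/2})$ for $z\neq0$. This function is semialgebraic when $\alpha$ is rational.

The derivative $\partial_s^i\partial_z^jg$ equals $c|z|^{p-ip/2-j}$ times a linear combination of the bounded functions $u^k\psi^{(i+k)}(u)$, $k\le j$, evaluated at $u=s/|z|^{p/2}$. So (5.2) holds for small $c>0$.

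If $\bar v=(0,v_2)$ with $v_2<0$, then $s^*=0$ and $\partial_sg(0,z)=c|z|^{p/2}$. Hence $\|x^t-x^*\|=\Theta(t^{-\theta})$ on this ray, although Assumption 2.1 holds there. For every other $\bar v\notin C$, we have $s^*\ne0$ and $\partial_sg(s^*,z)=O(|z|^{3p/2})$, so the error is $\Theta(t^{-1/(1-\alpha)})$.

**Example 5.5** (The rates fail without definability). Let $\chi$ be a $C^\infty$ function that is supported in $[1,2]$ and equals $1$ on $[\frac54,\frac74]$. Let $\omega_k:=4^{-k/p}$ and
$$
g(s,z):=c\sum_{k\ge1}4^{-k}\chi(z/\omega_k)\sin(2^ks).
$$
The intervals $[\omega_k,2\omega_k]$ are disjoint because $p<2$. Since $4^{-k}2^{ik}\omega_k^{-j}=\omega_k^{p-ip/2-j}$, condition (5.2) holds for small $c>0$.

Fix any $\bar v\notin C$. If $|\cos u|<\frac12$, then $|\cos2u|>\frac12$. So $|\cos(2^ks^*)|\ge\frac12$ for infinitely many $k$. For each such $k$ that is large enough, let $T_k:=\omega_k^{\alpha-1}$.

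By Proposition 5.5(iii), at least $c_0T_k$ indices $t$ satisfy $\frac54\omega_k\le z_t\le\frac74\omega_k$, and all of them have order $T_k$. For these indices,
$$
|\partial_sg(s^*,z_t)|\ge\tfrac c2\,2^{-k}=\tfrac c2\,T_k^{-\theta}.
$$
Proposition 5.5(ii) now yields
$$
\limsup_{t\to\infty}t^\theta\|x^t-x^*\|>0\quad\text{and}\quad\sum_{t\ge1}t^{\theta-1}\|x^t-x^*\|=\infty\qquad\text{for every }\bar v\notin C.
$$
Integrating the series shows that the mean error over a cube disjoint from $C$ is not $O(t^{-\theta'})$ for any $\theta'>\theta$.

Since $\theta<1/(1-\alpha)$, the conclusions of Theorem 5.2(i) and (iii) fail at every $\bar v\notin C$. If $\alpha<1/3$, then $\theta<1$, so the conclusions of Theorems 5.1 and 5.2(ii) fail as well. As $\alpha\downarrow0$, the exponent $\theta$ tends to the worst-case value $1/2$.

## Appendix A. Proof of Lemma 3.1

Let $\Lambda:=b/a>1$ and $H:=2\Lambda^3$. For $i\ge1$, (3.3) and convexity give
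$$
a\Delta_{i+1}^2\le\Gamma_i-\Gamma_{i+1}\le\langle w^i,y^i-y^{i+1}\rangle\le b\Delta_i\Delta_{i+1}.
$$
Hence $\Delta_{i+1}\le\Lambda\Delta_i$. Fix $1\le s\le t$. We may assume that $\Delta_t>0$, so that $\Delta_1,\ldots,\Delta_t$ are all positive.

Suppose that $\Delta_s\le H^{-k}\Delta_t$ for an integer $k\ge1$. We will bound $k$. For $\nu=1,\ldots,k$, let $i_\nu$ be the largest $i\in[s,t]$ with $\Delta_i\le H^{-\nu}\Delta_t$. Then $i_\nu<t$, and $\Delta_j>\Delta_{i_\nu}$ for $i_\nu<j\le t$. Also, $\Delta_{i_\nu}\ge\Delta_{i_\nu+1}/\Lambda>H^{-\nu}\Delta_t/\Lambda$. Thus $\mathcal I:=\{i_1,\ldots,i_k\}$ has $k$ elements, and
$$
\Delta_j>2\Lambda^2\Delta_i\quad\text{for }i,j\in\mathcal I\text{ with }i<j. \tag{A.1}
$$

For $i\in\mathcal I$, let $L_i:=\sum_{j=i+1}^t\Delta_j$ and $u^i:=(y^i-y^t)/L_i\in B(0,1)$. Summing (3.3) and using convexity, we get
$$
a\Delta_iL_i\le\Gamma_i-\Gamma_t\le\langle w^i,y^i-y^t\rangle\le b\Delta_iL_i. \tag{A.2}
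$$
For $i<j$ in $\mathcal I$, it follows that
$$
\begin{aligned}
\langle w^j,y^i-y^t\rangle&\overset{\rm(a)}\le(\Gamma_i-\Gamma_j)+\Lambda(\Gamma_j-\Gamma_t)\le\Lambda(\Gamma_i-\Gamma_t)\\
&\overset{\rm(b)}\le\Lambda b\Delta_iL_i\overset{\rm(c)}\le\tfrac a2\Delta_jL_i,
\end{aligned}
$$
where (a) uses the subgradient inequality at $y^j$ and (A.2) for $j$, (b) uses (A.2) for $i$, and (c) uses (A.1).

So $\langle w^j,u^i\rangle\le\frac a2\Delta_j$, whereas $\langle w^j,u^j\rangle\ge a\Delta_j$ by (A.2). Since $\|w^j\|\le b\Delta_j$, we obtain $\|u^i-u^j\|\ge1/(2\Lambda)$. Comparing volumes of balls in $\mathbb R^m$ gives $k\le(1+4\Lambda)^m$. The first claim of the lemma therefore holds with $K_0:=H^{\lfloor(1+4\Lambda)^m\rfloor+1}$.

Finally, summing $a\Delta_t^2\le K_0^2(\Gamma_{s-1}-\Gamma_s)$ over $\lfloor t/2\rfloor<s\le t$ gives (3.4). ∎
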